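# The Optimal Query Exponent for Adaptive and Dynamic Pairwise Summations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how the cost of pairwise summation estimation (PSE) depends on the function being summed. Given a data set $X$ and a function $w$ with values in $[0,1]$, the task is to estimate $\mu=\frac1{|X|}\sum_{x\in X}w(x,q)$ to small relative error whenever $\mu\ge\tau$. Random sampling costs about $1/\tau$ per query, and prior works improve on this for particular families of functions.

For every piecewise monotone Lipschitz kernel $f(\langle x,q\rangle)$ on the sphere, we give an explicit exponent $\rho(f)\in[0,1]$. Our data structure, Cliff-Hash, has query exponent arbitrarily close to $\rho(f)$, with polynomial update time and polynomial dependence on the dimension. It is built without knowing $f$, and it tolerates insertions, deletions and queries chosen by an adversary who sees its memory. We prove unconditionally that no estimator that looks up a polynomial-size table has a smaller exponent. For the common kernels, the Orthogonal Vectors Conjecture extends this bound to all data structures. Log-convex kernels have exponent $0$, while convex kernels take every exponent in $[0,1]$. We also characterize low-variance estimators for an arbitrary pairwise function.

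## 1 Introduction

Pairwise Summation Estimation (PSE) is a basic step in many learning algorithms. We store a set $X$ of unit vectors in $\mathbb R^d$ and, for a query $q$, estimate
$$\mu=\frac1{|X|}\sum_{x\in X}w(x,q).$$
Three uses lead to very different functions $w$. (1) Softmax normalizers and kernel densities sum exponentials. (2) The total activation of a neural layer sums ReLUs. (3) An empirical risk sums losses, which are often neither monotone nor symmetric. In all three, the data may change in response to earlier estimates.

### 1.1 The Need for a Classification

Charikar and Siminelakis [CS19] asked for which functions the $1/\tau$ cost of random sampling can be improved. They obtained a roughly quadratic improvement for log-convex functions of the inner product.

Qin, Reddy, Song, Xu and Zhuo [QRS+22] made those estimators dynamic and robust to adaptive queries. They state their guarantee for convex Lipschitz functions. Its running time is proportional to $V(\tau)\cdot C$, where $V$ is the relative variance of a supplied estimator and $C$ is its complexity. This leaves open how small $V(\tau)\cdot C$ can be for a given function, and whether the best value can be kept when the updates are adaptive too.

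### 1.2 Our Proposal: Cliff-Hash

We answer both questions at the level of the exponent of $1/\tau$. We first define the problem.

**Definition 1.1** (Adaptive and dynamic PSE). The data structure holds a multiset $X\subset\mathcal S^{d-1}$ of at most $n$ points, initially empty, and supports:

- InsertX$(x)$ and DeleteX$(x)$.
- Query$(q)$, which returns $\hat Z$ with $|\hat Z-\mu|\le\epsilon(\mu+\tau)$.

Each operation is chosen by an adversary who sees the memory and all past coins. Initialization may fail with probability $\delta$. If it succeeds, each query must be correct with probability $1-\delta$ conditioned on the past.

We consider $w(x,q)=f(\langle x,q\rangle)$ with $f:[-1,1]\to[0,1]$. The function $f$ may depend on $\tau$, for example through a bandwidth. For constants $m$ and $L$, we call $f$ *$(m,L)$-regular* if it has at most $m$ monotone pieces and $|f(s)-f(t)|\le\tau^{-L}\sqrt{|s-t|}$. The second condition holds whenever $w$ is $(\tau^{-L}/3)$-Lipschitz in the query.

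**Definition 1.2** (Cliffs). Let $t\in(-1,1)$, let $I$ be a closed interval of positive length, and let $\Delta=\max_{s\in I}|s-t|$. For $\kappa,\eta\in(0,1)$, the pair $(t,I)$ is a *$(\kappa,\eta)$-cliff* if
$$\Delta\le\kappa(1-|t|)\qquad\text{and}\qquad |I|\ge\eta\Delta .$$
Its *height* is $(f(t)+\tau)/(\max_I f+\tau)$. Let $\Lambda_\kappa(f,\tau)$ be the supremum of $1$ and the heights of all $(\kappa,\tau^\kappa)$-cliffs. Define
$$\rho(f)=\lim_{\kappa\to0}\ \limsup_{\tau\to0}\ \frac{\log\Lambda_\kappa(f,\tau)}{\log(1/\tau)} .$$

The outer limit exists because $\Lambda_\kappa$ is monotone in $\kappa$. Informally, $f$ is large at $t$ and small on $I$. The first condition says that $I$ is too close to $t$ for hashing to separate them. The second says that $I$ is too long for a low-degree polynomial to separate them.

We say that $f$ has *wide cliffs* if there is an $\eta>0$ such that, for all $\kappa,\gamma>0$ and all small $\tau$, it has a $(\kappa,\eta)$-cliff of height at least $\tau^{-\rho(f)+\gamma}$.

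**Definition 1.3** (Estimator). For $C,V\ge1$, an *$(a,C,V)$-estimator* is a randomized protocol between a query side holding $q$ and a data side holding $X$. The query side sends at most $a$ bits in total and the data side sends at most $C$ bits. The query side outputs $Z$ with
$$|\mathbb E Z-\mu|\le(\mu+\tau)/10,\qquad \mathbb E Z^2\le V(\mu+\tau)^2 .$$
Computation, shared randomness and the number of rounds are unrestricted.

A hashing-based estimator with $\mathrm{poly}(1/\tau)$ buckets has $a=O(\log(1/\tau))$: the query names a bucket and receives its size and a random member. A multi-resolution estimator with $G$ tables fits by choosing one table at random, at a factor $G$ in $V$. Coresets and linear sketches have $a=0$.

**Theorem 1.4** (Main result). Let $f$ be $(m,L)$-regular, $\rho=\rho(f)$, $\gamma>0$ and $\Pi=d\log(n/\tau)$. The running times in (a) and (b) hold for all small $\tau$ and omit a factor $\log(1/\delta)$.

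- **(a)** For some constant $K$, adaptive and dynamic PSE can be solved with amortized update time $\tau^{-K}\Pi^K$ and query time $\epsilon^{-2}\tau^{-\rho-\gamma}\Pi^K$. The underlying estimator has $a\le K\log(1/\tau)$ and $VC\le\tau^{-\rho-\gamma}\Pi^K$.
- **(b)** If $\rho<1$, then for every $u>0$ there are $v,K>0$ such that update time $\tau^{-u}\Pi^K$ and query time $\epsilon^{-2}\tau^{-(1-v)}\Pi^K$ are achievable together.
- **(c)** For every $K$ there are arbitrarily small $\tau$, with some $d$ and some $n\le1/\tau$, for which every estimator with $a\le K\log(1/\tau)$ has $VC\ge\tau^{-\rho+\gamma}\Pi^K$.
- **(d)** Assume the Orthogonal Vectors Conjecture. If $f$ has wide cliffs and $\gamma<\rho$, then no data structure, even a static one, has preprocessing time $\mathrm{poly}(nd/\tau)$ and query time $\tau^{-\rho+\gamma}\Pi^{O(1)}$ for $\epsilon=0.1$.

The following exponents are computed in Section 8. Kernels are scaled into $[0,1]$. Those in the last three rows do not depend on $\tau$, and those with $\rho>0$ have wide cliffs.

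| Kernel | $\rho(f)$ |
|---|---|
| Log-convex, including softmax and Gaussian | $0$ |
| $\lvert t\rvert^p$ with $p\ge1$, Huber loss, Tukey loss | $0$ |
| $\max(t,0)^{p_1}+\max(-t,0)^{p_2}$ with $1\le p_1\le p_2$ | $1-p_1/p_2$ |
| Nonzero but vanishing on an interval, such as ReLU | $1$ |

In particular, being convex and Lipschitz gives no polynomial advantage over random sampling in general.

**Technical contributions.** We split each hash bucket into a few parts that have no outliers in a polynomial feature space. We show that uniform sampling from these parts has variance controlled by the cliffs of $f$, for all $f$ at once. We then prove a lower bound on the product $VC$ that is linear in the height of a cliff. Finally, Theorem 9.1 gives nearly matching bounds for low-variance estimators of any pairwise function.

**Roadmap.** Section 2 discusses related work, Section 3 outlines the proofs, and Section 4 lists our tools. Section 5 gives the dynamic partition and Section 6 gives Cliff-Hash. Section 7 proves the lower bounds. Section 8 proves Theorem 1.4 and the table. Section 9 treats arbitrary functions, and Section 10 concludes.

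## 2 Related Work

**Pairwise summation estimation.** Hashing-based estimators were introduced in [CS17] and extended in [CS19]. Polynomially decaying kernels admit polylogarithmic query time [BCIS18]. For the Gaussian kernel, [CKNS20] reaches query exponent $0.173$ in space close to $1/\tau$. We allow any polynomial space, so our bounds do not replace that result. For the Gaussian kernel alone, exponent $0$ in polynomial space can also be obtained by combining their sampling scheme with the tables of [KOR00].

**Classifications of kernels.** The closest classification is that of Alman, Chu, Schild and Song [ACSS20]. They treat high-accuracy kernel multiplication and give a near-dichotomy for sparsifying graphs of decreasing kernels. They expect non-monotone kernels to be much more complicated.

Symmetric losses of controlled growth have small sparsifiers [JLLS24], while asymmetric losses may have none [MSSW18, JLLS24]. Those lower bounds concern subsets chosen before the query. Ours let the sample depend on the query and give the exact exponent.

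**Lower bounds.** Definition 1.3 is a form of asymmetric communication [MNSW98]. Planted instances and hypercontractivity are standard for near neighbor lower bounds [PTW10, ALRW17], and [CS17] derives from such instances a restricted lower bound for the Gaussian kernel. Part (d) adapts Rubinstein's reduction [Rub18].

**Adaptive operations.** The PSE structures of [QRS+22, LSX+22, CSW+23] handle adaptive queries by a union bound over a net, with data independent of the hash functions. We apply that union bound to pairs of points, which also covers adaptive updates. Our partition combines outlier removal [DV04] with the logarithmic method [BS80]. Related bounds on the growth of leverage scores under deletions appear in [LPT+25].

## 3 Technique Overview

Suppose we sample uniformly from a set $Y$ that contains a point $x$ with a large kernel value. The variance is small if a noticeable fraction of $Y$ has comparable values. We arrange this in two steps. Hashing first confines the inner products in a bucket to a short window around $t=\langle x,q\rangle$. We then split the bucket into *flat* parts, on which any low-degree polynomial that is large at one point is fairly large at many points.

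If $f$ has no high cliff, the portion of the window where $f$ is much smaller than $f(t)$ consists of a few very short intervals. A polynomial of constant degree equals $1$ at $t$ and is tiny on these intervals. Flatness then forces many points of the part to lie outside them.

For the lower bound, a cliff of height $H$ lets one weakly correlated point outweigh about $H$ random points. A reply of $C$ bits says only about $C/H$ bits about a typical point. The query side tries to steer the reply toward the planted point. We apply hypercontractivity at each node of the protocol tree to show that a short message steers very little.

## 4 Preliminary

**Notation.** We assume $\tau\le0.01$, $\delta\le1/2$ and $d\ge2$, and $\log$ has base $2$. For a query $q$ we write
$$t_y=\langle y,q\rangle,\qquad g=f+\tau,\qquad S=\sum_{y\in X}g(t_y)=|X|(\mu+\tau).$$
Upper bounds count arithmetic operations on reals. Evaluating $f$ or an elementary function and drawing a random number have unit cost.

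Put $\sigma=\tau^{2L+3}$. Regularity gives
$$|s-t|\le\sigma\ \Longrightarrow\ |f(s)-f(t)|\le\tau/10. \tag{1}$$
For a unit vector $x$, we obtain $\tilde x$ by rounding each coordinate to the nearest multiple of $\sigma/(10\sqrt d)$ and normalizing. Then $\|x-\tilde x\|\le\sigma/10$, and $\tilde x$ lies in a net $\mathcal N$ with $\log|\mathcal N|=O(d\log(d/\tau))$.

**Theorem 4.1** (Hoeffding). The average of $k$ independent random variables, each with range of length $b$, exceeds its mean by $\xi$ with probability at most $\exp(-2k\xi^2/b^2)$.

**Theorem 4.2** (Hypercontractivity [OD14, Chapter 10]). Let $u$ be uniform in $\{\pm1\}^{k}$. Obtain $v$ by flipping each coordinate independently with probability $(1-\theta)/2$, where $\theta\in[0,1]$. Then $\mathbb E[F(u)F'(v)]\le\|F\|_{1+\theta}\|F'\|_{1+\theta}$ for all real functions $F,F'$.

**Theorem 4.3** ([Rub18, Theorem 3.1]). For every $T\in[2,k]$, set disjointness on $[k]$ has a computationally efficient protocol of the following form. Merlin sends Alice $O(k\log T/T)$ bits, Alice and Bob toss $O(\log k)$ coins, and Bob sends Alice $O(T\log T)$ bits. If the sets are disjoint, some message of Merlin makes Alice always accept. Otherwise she accepts with probability at most $1/2$ for every message of Merlin.

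**Conjecture 4.4** (Orthogonal Vectors). For every $\epsilon_0>0$ there is a $c$ such that no randomized algorithm decides in time $O(N^{2-\epsilon_0})$ whether two sets of $N$ vectors in $\{0,1\}^{c\log N}$ contain an orthogonal pair.

We allow the algorithm $O(\log N)$ bits of advice, which we use only to describe a cliff. No advice is needed for explicit kernels such as those named in the table.

## 5 Dynamic Flat Partition

In this section we build the structure that is stored inside each bucket. Fix a dimension $r$ and $\lambda\in(0,1)$, and put
$$\ell=\lceil\log n\rceil,\qquad\Gamma=r\ln(1+1/\lambda),\qquad R=8\Gamma(\ell+1).$$

**Theorem 5.1** (Dynamic flat partition). There is a deterministic data structure that partitions a multiset of at most $n$ unit vectors in $\mathbb R^r$ into parts $Y_0,\dots,Y_\ell$. Every nonempty part $Y$ satisfies
$$\max_{u\in Y}\langle u,z\rangle^2\le R\Big(\frac1{|Y|}\sum_{u\in Y}\langle u,z\rangle^2+\lambda\|z\|^2\Big)\quad\text{for all }z\in\mathbb R^r. \tag{2}$$
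Insertions and deletions take amortized time $O(r^3R)$. A uniform element of a part can be drawn in constant time.

*Proof.* We use Algorithm 1 and store each part in an array. Lemma 5.2 gives (2), and Lemma 5.3 gives the time. ∎

**Algorithm 1** (Flat partition). The members are the parts, a queue, the matrices $M_i=\lambda\,\mathrm{Id}+2^{-i}\sum_{u\in Y_i}uu^\top$, and snapshots $\hat M_i$.

- Prune$(i)$. Set $\hat M_i\gets M_i$ and move every $u\in Y_i$ with $u^\top\hat M_i^{-1}u>R/2$ to the queue. Repeat this pass until it ends with $\det M_i\ge\frac12\det\hat M_i$.
- Place$(u)$. Find the least $i$ with $1+\sum_{j\le i}|Y_j|\le2^i$. Move $u$ and all of $Y_0,\dots,Y_{i-1}$ into $Y_i$. Call Prune$(i)$.
- Insert$(u)$. Put $u$ in the queue. Place queued vectors until the queue is empty.
- Delete$(u)$. Remove $u$ from its part $Y_i$. If $\det M_i<\frac12\det\hat M_i$, call Prune$(i)$. Place queued vectors until the queue is empty.

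### 5.1 Correctness

**Lemma 5.2** (Flatness). After each operation, every nonempty part satisfies (2).

*Proof.* Since its last snapshot, $Y_i$ has only lost vectors. So the eigenvalues of $\hat M_i^{-1/2}M_i\hat M_i^{-1/2}$ lie in $(0,1]$. Their product is at least $1/2$, so each is at least $1/2$. Hence every $u\in Y_i$ has $u^\top M_i^{-1}u\le2u^\top\hat M_i^{-1}u\le R$. By Cauchy–Schwarz, $\langle u,z\rangle^2\le R\,z^\top M_iz$. This gives (2) because $|Y_i|\le2^i$. ∎

### 5.2 Running Time

**Lemma 5.3** (Update time). The amortized time per operation is $O(r^3R)$.

*Proof.* A placement into level $i$ starts a *phase*, which lasts until the next placement into a level at least $i$. During a phase $M_i$ only decreases. Its eigenvalues stay in $[\lambda,1+\lambda]$, so $\ln\det M_i$ drops by at most $\Gamma$ in total.

Every pass after the first follows a halving of the determinant. So the phase has $O(\Gamma)$ passes, each of cost $O(2^ir^3)$.

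Pruning $u$ multiplies the determinant by $1-2^{-i}u^\top M_i^{-1}u$. This is at most $\exp(-R/2^{i+1})$, since $M_i\preceq\hat M_i$. So the phase prunes at most $2^{i+1}\Gamma/R$ vectors.

A placement into level $i\ge1$ requires $\sum_{j<i}|Y_j|\ge2^{i-1}$ and resets this sum to zero. Any placement raises the sum by at most one. Therefore, over the first $p$ placements, the values $2^i$ add up to at most $2(\ell+1)p$. Their phases prune at most $4(\ell+1)p\,\Gamma/R=p/2$ vectors.

Each placement handles an inserted or a pruned vector, so $p$ is at most twice the number of insertions. In particular, the queue always empties. The passes cost $O(r^3\Gamma(\ell+1)p)$ in total, and each deletion costs a further $O(r^3+\ell)$. ∎

## 6 Cliff-Hash: Adaptive and Dynamic PSE

In this section we present the data structure. The exponents of $\Pi$ depend only on $m$, $L$ and $\kappa$.

**Theorem 6.1** (Cliff-Hash). Fix $m$, $L$ and $\kappa\in(0,1)$, and let $\beta\in[\tau,1)$. There is a data structure for adaptive and dynamic PSE with the following operations.

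- Initialize, InsertX and DeleteX do not depend on $f$. They take amortized time $\beta^{-O(1/\kappa^2)}\Pi^{O(1)}\log(1/\delta)$.
- Query receives $q$, $\epsilon$, any $(m,L)$-regular $f$, and a number $\Lambda\ge\Lambda_\kappa(f,\tau)$. It takes time $\epsilon^{-2}(\Lambda+\beta/\tau)\Pi^{O(1)}\log(1/\delta)$.

Moreover, there is an estimator with $a=O(\kappa^{-2}\log(1/\tau))$, $C=\Pi^{O(1)}$ and $V=(\Lambda+\beta/\tau)\Pi^{O(1)}$.

*Proof.* The structure is Algorithm 2. Correctness and the estimator are given by Lemma 6.7, and the times by Lemma 6.8. ∎

**Features.** Put $\eta=\tau^\kappa$, $A=\lceil(2L+3)/\kappa\rceil$ and $D=(A+1)^m$, so that $\sigma\ge\eta^A$. Define
$$\phi(x)=\frac{(1,x,x^{\otimes2},\dots,x^{\otimes D})}{\sqrt{D+1}},\qquad \lambda=\frac{\eta^2\sigma^{2D}}{D+1}.$$
The vector $\phi(x)$ has unit length and dimension $r\le(d+1)^D$. With these values, Theorem 5.1 has $R=\Pi^{O(1)}$.

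**Resolutions.** A *resolution* is a pair $(\varsigma,h)$ with $\varsigma\in\{\pm1\}$ and $h\in\{2,1,\frac12,\dots,h_{\min}\}$. Here $h_{\min}$ is the first value with $h^2\le\sigma$. There are $G=O(\log(1/\tau))$ resolutions. The *resolution of $(x,q)$* has $\varsigma=\operatorname{sign}\langle\tilde x,\tilde q\rangle$ and the smallest $h\ge\|\tilde x-\varsigma\tilde q\|$. We take $\operatorname{sign}0=1$.

**Hash pairs.** We use an asymmetric form of the binary codes of [RL09]. Put $\xi=\kappa/128$ and $k=\lceil2\xi^{-2}\ln(4/\beta)\rceil$. For each $j\in[k]$, independently draw a standard Gaussian vector $\omega_j$, a uniform $\vartheta_j\in[0,2\pi]$, and uniform $u_j,v_j\in[-1,1]$. A *hash pair* of resolution $(\varsigma,h)$ consists of the maps
$$\chi(x)_j=\operatorname{sign}\big(\cos(\langle\omega_j,\tilde x\rangle/h+\vartheta_j)-u_j\big),\qquad \chi'(q)_j=\operatorname{sign}\big(\cos(\varsigma\langle\omega_j,\tilde q\rangle/h+\vartheta_j)-v_j\big).$$
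Averaging over $u_j$ and $v_j$, then $\vartheta_j$, then $\omega_j$ gives
$$\mathbb E[\chi(x)_j\chi'(q)_j]=e_x/2,\qquad e_x:=\exp\big(-\|\tilde x-\varsigma\tilde q\|^2/(2h^2)\big).$$
The pair is *accurate* for $(x,q)$ if $|\langle\chi(x),\chi'(q)\rangle/k-e_x/2|\le\xi$.

**Algorithm 2** (Cliff-Hash). Put $U=G(k+1)(\ell+1)$.

- Initialize. For each resolution, draw $T=\lceil2\beta^{-2}\ln(G|\mathcal N|^2/\delta)\rceil$ hash pairs. As in [KOR00], we prepare for every possible hash of the query. Each hash pair has a bucket $(b,c)$ for every $b\in\{\pm1\}^k$ and $c\in\{0,\dots,k\}$. It holds the points $x$ for which $\chi(x)$ is at Hamming distance $c$ from $b$. Each bucket keeps a flat partition of the vectors $\phi(x)$.
- InsertX$(x)$, DeleteX$(x)$. Update the $GT2^k$ buckets to which $x$ belongs.
- SubQuery$(q,f)$. Choose uniformly a resolution, one of its hash pairs, a distance $c$ and a level $i$. Let $Y$ be part $i$ of bucket $(\chi'(q),c)$. If $Y$ is empty, return $0$. Otherwise draw $x\in Y$ uniformly. Return $Z=U|Y|f(t_x)/|X|$ if the chosen resolution is that of $(x,q)$, and $0$ otherwise.
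- Query. Return the median of $O(\log(1/\delta))$ averages, each of $\lceil4V/\epsilon^2\rceil$ calls to SubQuery with fresh coins. The value $V$ is given in Lemma 6.6.

### 6.1 Correctness of Query

Define the *window* $W(t)=\{s\in[-1,1]:|s-t|\le\max(\kappa(1-|t|),\sigma)\}$.

#### 6.1.1 From Buckets to Windows

**Lemma 6.2** (All pairs). With probability $1-\delta$, the following event $\mathcal E$ holds. For every resolution and all unit vectors $x,q$, at most $\beta T$ of its hash pairs are inaccurate for $(x,q)$.

*Proof.* By Theorem 4.1, one hash pair is inaccurate with probability at most $2e^{-k\xi^2/2}\le\beta/2$. By the same theorem, more than $\beta T$ are inaccurate with probability at most $e^{-T\beta^2/2}$. Accuracy depends only on $(\tilde x,\tilde q)$, so a union bound over $G|\mathcal N|^2$ cases suffices. ∎

**Lemma 6.3** (Locality). Take a hash pair whose resolution is that of $(x,q)$. Suppose it is accurate for $(x,q)$ and $(y,q)$, and that $x$ and $y$ lie in the same bucket $(\chi'(q),c)$. Then $t_y\in W(t_x)$.

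*Proof.* We have $e_x\ge e^{-1/2}>0.6$ and $|e_x-e_y|\le4\xi<0.1$. So both numbers exceed $1/2$, and $|\ln e_x-\ln e_y|\le8\xi=\kappa/16$. Now $\ln e_x=(\varsigma\langle\tilde x,\tilde q\rangle-1)/h^2$, and rounding moves an inner product by at most $\sigma/5$. Hence
$$|t_x-t_y|\le\kappa h^2/16+2\sigma/5 .$$
If $h=h_{\min}$, this is at most $\sigma$. Otherwise $h<2\|\tilde x-\varsigma\tilde q\|$, so $h^2\le8(1-|t_x|+\sigma/5)$. The bound is then at most $\frac12\kappa(1-|t_x|)+\frac12\sigma$. ∎

#### 6.1.2 From Cliffs to Polynomials

**Lemma 6.4** (Separating polynomial). For $t\in[-1,1]$, let $E(t)=\{s\in W(t):g(s)\le g(t)/(2\Lambda)\}$. There is a polynomial $P$ of degree at most $D$ with $P(t)=1$ and $|P|\le2^D\eta$ on $E(t)$. The absolute values of its coefficients sum to at most $(2/\sigma)^D$.

*Proof.* If $E(t)$ is empty, take $P=1$. Otherwise, by (1), every $s\in E(t)$ has $|s-t|>\sigma$, and hence $|s-t|\le\kappa(1-|t|)$.

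By regularity, $E(t)$ is a union of at most $m$ closed intervals $I_j$. Let $b_j$ be the endpoint of $I_j$ farthest from $t$, and let $\Delta_j=|b_j-t|$. Order the intervals so that $\Delta_1\le\Delta_2\le\cdots$. We have $|I_j|<\eta\Delta_j$, since otherwise $(t,I_j)$ would be a $(\kappa,\eta)$-cliff of height at least $2\Lambda$.

Put $k_j=(A+1)^{j-1}$, so that $k_j=1+A\sum_{i<j}k_i$ and $\sum_jk_j\le D$. Define
$$P(s)=\prod_j\Big(\frac{s-b_j}{t-b_j}\Big)^{k_j}.$$
Each linear factor has absolute coefficient sum at most $2/\sigma$, which gives the coefficient bound.

Let $s\in I_j$. In absolute value, the $i$-th linear factor is at most $2/\sigma\le2\eta^{-A}$ for $i<j$. It is at most $\eta$ for $i=j$, and at most $(\Delta_j+\Delta_i)/\Delta_i\le2$ for $i>j$. Therefore
$$|P(s)|\le2^D\eta^{\,k_j-A\sum_{i<j}k_i}=2^D\eta. \qquad∎$$

#### 6.1.3 From Polynomials to Variance

**Lemma 6.5** (Size of a part). Put $R'=4R+2(4^{D+1}R)^{1/(2\kappa)}$. For every part $Y$ of a bucket and every $x\in Y$,
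$$|Y|\le R'\Big(\frac{\Lambda S}{g(t_x)}+\#\{y\in Y:t_y\notin W(t_x)\}\Big).$$

*Proof.* If $4^{D+1}R\eta^2\ge1$, then $2/\tau\le R'$. The claim follows from $|Y|\le S/\tau$ and $g\le2$. So assume $4^D\eta^2<1/(4R)$.

Let $P(s)=\sum_jc_js^j$ be the polynomial of Lemma 6.4 for $t=t_x$. Put $z=\sqrt{D+1}\,(c_0,c_1q,\dots,c_Dq^{\otimes D})$. Then $\langle\phi(y),z\rangle=P(t_y)$ and $\lambda\|z\|^2\le4^D\eta^2<1/(4R)$.

Let $M=\max_{y\in Y}P(t_y)^2\ge1$. By (2), the average of $P(t_y)^2$ over $Y$ is at least $3M/(4R)$. No term exceeds $M$, so at least $|Y|/(2R)$ points satisfy $P(t_y)^2\ge M/(4R)>4^D\eta^2$.

These points have $t_y\notin E(t_x)$. Each of them therefore has $t_y\notin W(t_x)$ or $g(t_y)>g(t_x)/(2\Lambda)$. At most $2\Lambda S/g(t_x)$ points are of the second kind. ∎

**Lemma 6.6** (Correctness of SubQuery). Assume $\mathcal E$. For every reachable state with $X\neq\emptyset$ and every query, $\mathbb EZ=\mu$ and $\mathbb EZ^2\le V(\mu+\tau)^2$, where $V=UR'(\Lambda+4\beta/\tau)$.

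*Proof.* Fix $x\in X$ and a hash pair whose resolution is that of $(x,q)$. Exactly one choice of $(c,i)$ gives a part that contains $x$. Call this part $Y(x)$. SubQuery selects this hash pair and the point $x$ with probability $1/(TU|Y(x)|)$. Summing gives $\mathbb EZ=\mu$ and
$$\mathbb EZ^2\le\frac U{|X|^2}\sum_{x\in X}g(t_x)^2\;\mathbb E|Y(x)|,$$
where the last expectation is over the $T$ hash pairs.

Hash pairs that are inaccurate for $(x,q)$ contribute at most $\beta|X|$ to $\mathbb E|Y(x)|$. For the others we use Lemma 6.5. By Lemma 6.3, a point $y\in Y(x)$ can lie outside the window only if the pair is inaccurate for $(y,q)$. On average there are at most $\beta|X|$ such points. Hence
$$\mathbb E|Y(x)|\le R'\big(\Lambda S/g(t_x)+2\beta|X|\big).$$
Substituting, and using $\sum_xg(t_x)^2\le2S$ and $|X|\le S/\tau$, proves the lemma. ∎

**Lemma 6.7** (Correctness of Query). Cliff-Hash satisfies Definition 1.1, and it yields the estimator of Theorem 6.1.

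*Proof.* The event $\mathcal E$ depends only on the hash pairs. Given $\mathcal E$, Lemma 6.6 holds whatever the adversary has done, and the coins of a query are fresh. By Chebyshev's inequality, each average has error above $\epsilon(\mu+\tau)$ with probability at most $1/4$. Theorem 4.1 then handles the median.

For the estimator, fix hash pairs that satisfy $\mathcal E$. The query side sends $\chi'(q)$, and the data side replies with $|X|$, $|Y|$ and $\tilde x$. The query side uses $f(\langle\tilde x,q\rangle)$ in place of $f(t_x)$. By (1), the bias is at most $\tau/10$. The new value is at most $g(t_x)$, so the second moment bound is unchanged. ∎

### 6.2 Running Time

**Lemma 6.8** (Maintenance and query time). The operations take the times stated in Theorem 6.1.

*Proof.* We have $GT2^k=\beta^{-O(1/\kappa^2)}\Pi^{O(1)}\log(1/\delta)$. Initialization creates $(k+1)GT2^k$ empty buckets. An update touches $GT2^k$ buckets, each in amortized time $\Pi^{O(1)}$ by Theorem 5.1. One call to SubQuery takes time $\Pi^{O(1)}$, and $UR'=\Pi^{O(1)}$. ∎

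## 7 Lower Bounds

In this section we show that every high cliff makes PSE expensive.

**Theorem 7.1** (Estimators). Let $1/\theta\ge2$ be an integer. Suppose $f$ has a $(\theta/2,\eta)$-cliff of height $H\ge8$. Then for $n=\lfloor H/4\rfloor$ and some $d=O(\log(1/\tau)/(\theta\eta)^2)$, every $(a,C,V)$-estimator satisfies
$$VC=\Omega\big(H^{1-\theta}\,2^{-a\theta}/d\big).$$

*Proof.* Lemmas 7.5 and 7.6 bound the same divergence from above and from below. Together they give $1/V=O(d\,(2^an)^\theta\,C/n)$. Finally, $n\ge H/8$. ∎

**Theorem 7.2** (All data structures). Part (d) of Theorem 1.4 holds in the word RAM, even if each fixed query need only be correct with probability $2/3$.

We prove Theorem 7.2 in Section 7.3.

### 7.1 From Cliffs to Planted Instances

**Lemma 7.3** (Embedding). Let $(t,I)$ be a $(\theta/2,\eta)$-cliff with $\theta\le1$. There are maps $\mathbf x,\mathbf q$ from unit vectors in $\mathbb R^{d-2}$ to $\mathcal S^{d-1}$ with the following property. The inner product $\langle\mathbf x(u),\mathbf q(v)\rangle$ equals $t$ if $\langle u,v\rangle=\theta$, and lies in $I$ if $|\langle u,v\rangle|\le\theta\eta/2$.

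*Proof.* Let $b$ be the midpoint of $I$ and put $\alpha=|t-b|/\theta$. Both $\alpha$ and $|t-b|$ are at most $(1-|t|)/2$, so $|b|\le1-\alpha$. Choose unit vectors $e,e'\in\mathbb R^2$ with $\langle e,e'\rangle=b/(1-\alpha)$. Put
$$\mathbf x(u)=(\sqrt\alpha\,u,\ \sqrt{1-\alpha}\,e),\qquad \mathbf q(v)=(\operatorname{sign}(t-b)\sqrt\alpha\,v,\ \sqrt{1-\alpha}\,e').$$
Their inner product is $b+(t-b)\langle u,v\rangle/\theta$. In the second case it is within $\eta\Delta/2\le|I|/2$ of $b$. ∎

We describe planted instances in general form, since Section 9 also uses them. On finite domains, let $\mathcal P$ be a distribution on pairs $(x,q)$ and let $\nu$ be a distribution on data points. Draw $(x,q)\sim\mathcal P$.

- In the *null* experiment, $X\sim\nu^n$ is independent of $(x,q)$.
- In the *planted* experiment, one uniformly chosen entry of that $X$ is replaced by $x$.

We write $\mathbb E_0$ and $\mathbb E_1$ for the two expectations.

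Fix all coins of an estimator. The inputs that reach a node $\pi$ of its protocol tree form a rectangle $A_\pi\times B_\pi$, where $A_\pi$ is a set of queries. When $\nu^n(B_\pi)>0$, define
$$h_\pi(x)=\frac{\Pr[X\in B_\pi\text{ when }x\text{ is planted}]}{\nu^n(B_\pi)} .$$
For a leaf $\pi$, this is the ratio of the planted to the null probability of $(x,q,\pi)$.

**Lemma 7.4** (Information about one point). Let $\pi$ be the leaf reached, and let $y\sim\nu$ be independent of everything else. Then $\mathbb E_0(\sqrt{h_\pi(y)}-1)^2\le C/n$.

*Proof.* The distribution $h_\pi\nu$ is the average of the $n$ marginals of $\nu^n$ conditioned on $B_\pi$. Relative entropy is convex, and it is superadditive with respect to a product measure. It also dominates the squared Hellinger distance. Therefore
$$\mathbb E_y(\sqrt{h_\pi(y)}-1)^2\le\mathrm{KL}(h_\pi\nu\,\|\,\nu)\le\frac1n\ln\frac1{\nu^n(B_\pi)} .$$
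For fixed $q$, the null expectation of the logarithm is the entropy of the leaf. At most $2^C$ leaves are reachable, so this entropy is at most $C$. ∎

### 7.2 Lower Bound for Estimators

Let $d'$ be the least multiple of $2/\theta$ that is at least $8\ln(2/\tau^3)/(\theta\eta)^2$, and put $d=d'+2$. We identify data points and queries with elements of $\{\pm1\}^{d'}$, by normalizing and applying Lemma 7.3. Let $\nu$ be uniform, and let $\mathcal P$ be uniform on the pairs with inner product $\theta d'$.

The distribution $\mathcal P$ is that of Theorem 4.2, conditioned on the most likely number of flips. It is therefore pointwise at most $d'+1\le d$ times that distribution.

With $\pi$ the leaf reached, define the divergence
$$J=\tfrac12\,\mathbb E_0\frac{(h_\pi(x)-1)^2}{h_\pi(x)+1}.$$

**Lemma 7.5** (Short messages give small divergence). For every fixing of the coins, $J\le2d\,(2^an)^\theta\,C/n$.

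*Proof.* Let $\Phi(h)=2h/(1+h)$. This function is concave, takes values in $[0,2]$, and satisfies $(h-1)^2/(h+1)=h+1-2\Phi(h)$. Since $\nu$ has full support, $\mathbb E_0h_\pi(x)=1$. Hence $J=1-\mathbb E_0\Phi(h_\pi(x))$.

We split this quantity over the nodes of the tree. At the root $h=1$, and a bit from the query side does not change $h$. Consider a node $\pi$ where the data side speaks, and let $p_b=\nu^n(B_{\pi b})/\nu^n(B_\pi)$. Omitting a child with $p_b=0$, we have $h_\pi=p_0h_{\pi0}+p_1h_{\pi1}$. So the function
$$\psi_\pi=\Phi(h_\pi)-p_0\Phi(h_{\pi0})-p_1\Phi(h_{\pi1})$$
takes values in $[0,2]$.

In the null experiment, the next bit has distribution $(p_0,p_1)$ even given $(x,q)$. Telescoping along the path gives
$$J=\mathbb E_{X\sim\nu^n}\sum_{\pi:\,X\in B_\pi}\mathbb E_{\mathcal P}\big[\psi_\pi(x)\mathbf 1_{A_\pi}(q)\big],$$
where the sum is over nodes of the data side. For each $X$ it has at most $2^aC$ terms.

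The same calculation applies with an independent $y\sim\nu$ in place of $x$. Using $(h-1)^2/(h+1)\le2(\sqrt h-1)^2$ and Lemma 7.4, we get
$$\mathbb E_X\sum_{\pi:\,X\in B_\pi}\mathbb E_\nu[\psi_\pi]\Pr[q\in A_\pi]\le C/n .$$
The marginal of $q$ is uniform and $0\le\psi_\pi\le2$. So Theorem 4.2 gives
$$\mathbb E_{\mathcal P}\big[\psi_\pi(x)\mathbf 1_{A_\pi}(q)\big]\le2d\,\big(\mathbb E_\nu[\psi_\pi]\Pr[q\in A_\pi]\big)^{1/(1+\theta)} .$$
Hölder's inequality over the nodes and Jensen's inequality over $X$ now yield
$$J\le2d\,(2^aC)^{\theta/(1+\theta)}(C/n)^{1/(1+\theta)}=2d\,(2^an)^{\theta/(1+\theta)}\,C/n. \qquad∎$$

**Lemma 7.6** (Small variance needs large divergence). Averaged over the coins, $J=\Omega(1/V)$.

*Proof.* Let $g_0=\max_Ig\ge\tau$, so that $g(t)=Hg_0$. Note that $n\le1/\tau$. By Theorem 4.1 and Lemma 7.3, all unplanted points have $t_y\in I$, except with probability $\tau^2$. In that case the null experiment has $\mu+\tau\le g_0$, and the planted experiment has $4g_0\le\mu+\tau\le9g_0$. In the exceptional case $\mu+\tau\le2$.

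Put $Z'=Z+\tau$. On each input, its mean lies between $0.9(\mu+\tau)$ and $1.1(\mu+\tau)$, and its second moment is at most $4V(\mu+\tau)^2$. Hence $\mathbb E_1Z'-\mathbb E_0Z'\ge2g_0$, and both second moments are $O(Vg_0^2)$.

Write $h=h_\pi(x)$. By Cauchy–Schwarz,
$$4g_0^2\le\big(\mathbb E_0[(h-1)Z']\big)^2\le2J\cdot\mathbb E_0[(h+1)Z'^2]=2J\,(\mathbb E_1Z'^2+\mathbb E_0Z'^2)=O(JVg_0^2). \qquad∎$$

### 7.3 Lower Bound for All Data Structures

*Proof of Theorem 7.2.* Suppose such a data structure exists. For data size $n$, set $\tau=n^{-1/(\rho-\gamma/2)}$. For some $K\ge1$, the preprocessing time is then $(nd)^K$ and the query time is $n^{1-\gamma/2}(d\log n)^K$. Since $f$ has wide cliffs, for every $\kappa$ and all large $n$ it has a $(\kappa,\eta)$-cliff of height at least $4n$.

Put $\epsilon_0=\gamma/(16K)$ and take $c$ from Conjecture 4.4. Consider an instance with $N$ vectors per side, and put $n=\lceil N^{1/(2K)}\rceil$. In Theorem 4.3, choose a constant $T$ so that Merlin has at most $N^{\epsilon_0}$ messages. Repeat the verification a constant number of times to reduce the soundness error to $\eta/2$. There are now $Q=\mathrm{polylog}(N)$ coin strings, and Bob has $M=O(1)$ possible messages.

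Fix a message of Merlin, and index coordinates by pairs (coin string, message of Bob).

- An input of Bob becomes a unit vector $v$, with entry $1/\sqrt Q$ at each pair that he produces.
- An input of Alice becomes a vector $u$, with entry $1/\sqrt{QM}$ at each pair that she accepts. One extra coordinate makes $u$ a unit vector.

Then $\langle u,v\rangle=\theta\Pr[\text{accept}]$ with $\theta=1/\sqrt M$. Take a $(\theta/2,\eta)$-cliff $(t,I)$ of height at least $4n$, let $g_0=\max_Ig$, and apply Lemma 7.3. Rounding the points to $O(\log n)$ bits per coordinate changes each value of $g$ by at most $10\%$, by (1).

For every message of Merlin, split Alice's vectors into blocks of size $n$, padding with duplicates. Preprocess each block and query it with all of Bob's vectors. Take medians over $O(\log N)$ copies, so that all answers are correct with high probability.

If there is no orthogonal pair, every answer satisfies $\hat Z+\tau\le1.21g_0$. If there is one, some answer satisfies $\hat Z+\tau\ge0.81\,g(t)/n>3g_0$. So we decide the instance in time
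$$N^{\epsilon_0}\cdot\frac Nn\cdot\big(n^K+Nn^{1-\gamma/2}\big)\,\mathrm{polylog}(N)\le N^{2-3\epsilon_0}\,\mathrm{polylog}(N),$$
which contradicts Conjecture 4.4. ∎

## 8 The Optimal Exponent

*Proof of Theorem 1.4.* For (a), choose $\kappa$ with $\Lambda_\kappa\le\tau^{-\rho-\gamma}$ for all small $\tau$. Apply Theorem 6.1 with $\beta=\tau$.

For (b), choose $\kappa$ with $\Lambda_\kappa\le\tau^{-(1+\rho)/2}$ for all small $\tau$. Take $\beta=\tau^v$, where $v\le(1-\rho)/2$ is a small enough multiple of $u\kappa^2$.

Part (c) is trivial if $\rho=0$, since $VC\ge1$. Otherwise choose $\theta<\min(\rho,\gamma/(3K+4))$ with $1/\theta$ an integer. For arbitrarily small $\tau$ there is a $(\theta/2,\tau^{\theta/2})$-cliff of height at least $\tau^{-\rho+\theta}$. Theorem 7.1 then has $\Pi=o(\tau^{-2\theta})$, and it gives
$$VC\ge\tau^{-\rho+(K+4)\theta}\ge\tau^{-\rho+\gamma}\Pi^K.$$

Part (d) is Theorem 7.2. ∎

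**Lemma 8.1** (Common kernels).

1. If $f$ is log-convex, then $\rho(f)=0$.
2. Let $f$ be fixed and continuous, with finitely many zeros. Suppose that on each side of each zero $b$ we have $f(s)=\Theta(|s-b|^p)$ for some order $p>0$. Then $\rho(f)$ is the maximum of $1-p_1/p_2$ over the zeros in $(-1,1)$, where $p_1\le p_2$ are the two orders at that zero. It is $0$ if there is no such zero.
3. If $f$ is fixed, continuous and nonzero, and vanishes on an interval, then $\rho(f)=1$.

In cases 2 and 3, $f$ has wide cliffs whenever $\rho(f)>0$.

*Proof.* (1) The function $g$ is log-convex, as a sum of log-convex functions. Take a cliff $(t,I)$ and a point $s\in I$ other than $t$. By symmetry assume $s<t$. Convexity on $[s,1]$ gives
$$\ln g(t)-\ln g(s)\le\frac{t-s}{1-s}\ln\frac2\tau\le\kappa\ln\frac2\tau .$$
So $\Lambda_\kappa\le(2/\tau)^\kappa$.

(2) If $f$ has no zero, all heights are bounded. For the lower bound, take an interior zero $b$, say with order $p_2$ on its left. Put $u=\tau^{1/p_2}$. For small $\tau$, the pair $(b+u,[b-u,b])$ is a $(\kappa,1/2)$-cliff of height $\Theta(\tau^{p_1/p_2-1})$.

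For the upper bound, take any $(\kappa,\eta)$-cliff $(t,I)$. Since there are finitely many zeros, some $s\in I$ is at distance $u=\Omega(|I|)$ from its nearest zero $b$. Let $p_1\le p_2$ be the orders at $b$, taken equal if $b=\pm1$. Then $f(s)=\Omega(u^{p_2})$. Also $|t-b|=O(u/\eta)$, so $f(t)=O((u/\eta)^{p_1})$. The height is therefore at most
$$1+O(\eta^{-p_1})\frac{u^{p_1}}{u^{p_2}+\tau}=O(\eta^{-p_1}\tau^{p_1/p_2-1}),$$
because $u^{p_2}+\tau\ge u^{p_1}\tau^{1-p_1/p_2}$. Set $\eta=\tau^\kappa$ and let $\kappa\to0$.

(3) A maximal interval of zeros has an endpoint $b\in(-1,1)$, say its right endpoint. There are points $t>b$ arbitrarily close to $b$ with $f(t)>0$. For each $\kappa$, one such $t$ makes $(t,[2b-t,b])$ a $(\kappa,1/2)$-cliff of height at least $f(t)/\tau$. No height exceeds $2/\tau$. ∎

## 9 Arbitrary Pairwise Functions

In this section we drop the geometry. We show that planted instances are the only obstacle to low-variance estimators for any function. Let $w:\mathcal X\times\mathcal Q\to[0,1]$ be defined on finite sets, such as nets. Put $g=w+\tau$ and $\ell_0=\log(|\mathcal X||\mathcal Q|/\tau)$.

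Let $\nu$ be a distribution on $\mathcal X$, and put $F_{x,q}(y)=\min(1,g(y,q)/g(x,q))$.

- A pair $(x,q)$ is *$N$-heavy* for $\nu$ if $\mathbb E_\nu F_{x,q}\le1/N$.
- A *filter* for $\nu$ is a map $q\mapsto B(q)\subseteq\mathcal X$ with at most $2^a$ distinct values, each of $\nu$-measure at most $\beta$. It *catches* $(x,q)$ if $x\in B(q)$.

Call $N$ *hidden* if, for some $\nu$, there is a distribution $\mathcal P$ on $N$-heavy pairs that every filter catches with probability less than $p$. Let $N^*=N^*(a,\beta,p)$ be the supremum of $1$ and all hidden $N$. Note that $N^*\le2/\tau$.

**Theorem 9.1** (Arbitrary functions). Let $\beta,p\in(0,1/4)$ and $s=\lceil\log(2/\tau)/\log(1/(2\beta))\rceil$.

1. There is an unbiased $\big(sa,\ O(s\ell_0^2(N^*+1/\beta)),\ O(s^2p^{-2s})\big)$-estimator.
2. Every $(a,C,V)$-estimator for data sets of size at most $1/\tau$ with $V\le10^{-4}/p$ has $C\ge p^4\beta N^*/16$.

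To read the theorem, take $\beta=\tau^b$ and $p=\tau^{b^2}$ for a small constant $b$. Then $s$ is constant and the variance in part 1 is $\tau^{-O(b)}$. The two bounds on $C$ differ by a factor $\tau^{-O(b)}\ell_0^2$. The estimator need not be computationally efficient. The quantity $N^*$ is a relative of robust expansion [PTW10], and our use of minimax and multiplicative weights is inspired by [ANN+18].

### 9.1 Upper Bound

Put $N=2N^*$, which is not hidden. By the minimax theorem, each $\nu$ has a distribution $\mathcal D_\nu$ on filters that catches every $N$-heavy pair with probability at least $p$. By Carathéodory's theorem, we may take its support to have size at most $|\mathcal X||\mathcal Q|+1$. Both sides agree on all $\mathcal D_\nu$ in advance.

**Lemma 9.2** (A short model of the data). For every nonempty multiset $Y$, the data side can describe in $O(\ell_0^2(N+1/\beta))$ bits a distribution $\nu$ such that:

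- (i) if $(x,q)$ is not $N$-heavy for $\nu$, then $F_{x,q}$ has average at least $1/(2N)$ on $Y$;
- (ii) every set of every filter in the support of $\mathcal D_\nu$ contains at most $2\beta|Y|$ points of $Y$.

*Proof.* Start with uniform $\nu$. We track the relative entropy of the empirical distribution of $Y$ with respect to $\nu$. It is nonnegative and starts at no more than $\ln|\mathcal X|$.

If (i) fails for $F=F_{x,q}$, multiply $\nu$ by $e^{-F/2}$ and normalize. The average of $F$ on $Y$ is below $\frac12\mathbb E_\nu F$, and $e^{-F/2}\le1-0.39F$. So the relative entropy changes by at most $(0.25-0.39)\mathbb E_\nu F\le-0.14/N$.

If (ii) fails for a set $B$, multiply $\nu$ by $e^{1/2}$ on $B$ and normalize. The change is at most $-\beta+0.65\beta$.

The process therefore stops after $O(\ell_0(N+1/\beta))$ steps. Each step is named by $O(\ell_0)$ bits. ∎

*Proof of Theorem 9.1, part 1.* Let $X_1$ consist of $\lceil1/\tau\rceil$ independent samples from $X$. The average $\bar g$ of $g(\cdot,q)$ on $X_1$ has mean $\mu+\tau$ and second moment at most $3(\mu+\tau)^2$.

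In round $i$, the data side sends $|X_i|$, a model $\nu_i$ of $X_i$ from Lemma 9.2, and $\lceil N\rceil$ uniform samples from $X_i$. Shared coins draw a filter from $\mathcal D_{\nu_i}$. The query side names $B(q)$ with $a$ bits, and $X_{i+1}=X_i\cap B(q)$. By (ii), the set is empty after at most $s$ rounds, and the protocol stops.

Let $p_j(y)$ be the probability that $\mathcal D_{\nu_j}$ catches $(y,q)$. Suppose $(y,q)$ is heavy for $\nu_1,\dots,\nu_{i-1}$ and not for $\nu_i$. Then set $\omega_i(y)=\prod_{j<i}p_j(y)^{-1}\le p^{-s}$. Otherwise set $\omega_i(y)=0$. Let $Z_i$ be $|X_i|/|X_1|$ times the sample average of $\omega_i(y)g(y,q)$ in round $i$. Output $Z=\sum_iZ_i-\tau$.

A heavy point survives round $j$ with probability $p_j(y)$, and its weight is then divided by $p_j(y)$. Its weight is thus a martingale, stopped when the point is lost or ceases to be heavy. One of these happens within $s$ rounds. So each point of $X_1$ has expected total weight $1$, and $\mathbb EZ=\mu$.

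Let $\bar g_i$ be the average of $g(\cdot,q)$ on $X_i$. By (i), a point with $\omega_i(y)>0$ has $g(y,q)\le2N\bar g_i$. The sample average in round $i$ therefore has conditional second moment at most $3p^{-2s}\bar g_i^2$. Since $|X_i|\bar g_i\le|X_1|\bar g$, we get $\mathbb EZ_i^2\le9p^{-2s}(\mu+\tau)^2$. Cauchy–Schwarz over the rounds gives the bound on $V$. ∎

### 9.2 Lower Bound

*Proof of Theorem 9.1, part 2.* If $pN^*<2$, the claim follows from $C\ge1$. Otherwise take $\nu$ and $\mathcal P$ for a hidden $N\ge N^*/2$. Run the experiments of Section 7.1 with $n=\lfloor pN\rfloor$. Let $\mathrm{TV}$ be the total variation distance between their laws of $(x,q,\text{leaf},\text{coins})$.

By Markov's inequality, $F_{x,q}$ sums to at most $1/2$ over the unplanted points, except with probability $2p$. Suppose this holds, and put $Z'=n(Z+\tau)/g(x,q)$. The mean of $Z'$ is at most $0.55$ on a null input and at least $0.9$ on a planted input. Its second moment is at most $9V$.

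Clipping $Z'$ to $[-100V,100V]$ moves each of these means by at most $0.09$. Accounting for the exceptional inputs, we get $200V\cdot\mathrm{TV}\ge0.17-402pV$. Since $pV\le10^{-4}$, this gives $\mathrm{TV}\ge3p$.

For a leaf $\pi$, let $B'_\pi=\{y:h_\pi(y)<1-p\}$. Then
$$\mathrm{TV}=\mathbb E_0\max(1-h_\pi(x),0)\le p+\Pr{}_0[x\in B'_\pi].$$
On $B'_\pi$ we have $(\sqrt{h_\pi}-1)^2\ge p^2/4$. By Lemma 7.4 and Markov's inequality, $\nu(B'_\pi)>\beta$ has null probability at most $4C/(np^2\beta)$.

Fix $X$ and the coins. Map $q$ to the set $B'_\pi$ of its leaf, or to the empty set if $\nu(B'_\pi)>\beta$. This map is a filter, and in the null experiment it is independent of $(x,q)$. So it catches $(x,q)$ with probability less than $p$.

Altogether $3p\le2p+4C/(np^2\beta)$. Since $n\ge pN^*/4$, we obtain $C\ge p^4\beta N^*/16$. ∎

## 10 Conclusion

We have shown that the optimal exponent of PSE estimators for a regular kernel is determined by its highest cliff. One data structure, built without the kernel, attains this exponent under fully adaptive updates and queries.

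Three questions remain. We have not optimized the polynomial update time or the power of $d$, and both are large. For kernels without wide cliffs, our lower bound covers estimators but not all data structures. For arbitrary functions, we do not know when the estimator of Section 9 can be made efficient.

## References

- [ACSS20] J. Alman, T. Chu, A. Schild, Z. Song. Algorithms and hardness for linear algebra on geometric graphs. FOCS 2020.
- [ALRW17] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten. Optimal hashing-based time-space trade-offs for approximate near neighbors. SODA 2017.
- [ANN+18] A. Andoni, A. Naor, A. Nikolov, I. Razenshteyn, E. Waingarten. Data-dependent hashing via nonlinear spectral gaps. STOC 2018.
- [BCIS18] A. Backurs, M. Charikar, P. Indyk, P. Siminelakis. Efficient density evaluation for smooth kernels. FOCS 2018.
- [BS80] J. Bentley, J. Saxe. Decomposable searching problems I. J. Algorithms, 1980.
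- [CKNS20] M. Charikar, M. Kapralov, N. Nouri, P. Siminelakis. Kernel density estimation through density constrained near neighbor search. FOCS 2020.
- [CS17] M. Charikar, P. Siminelakis. Hashing-based-estimators for kernel density in high dimensions. FOCS 2017.
- [CS19] M. Charikar, P. Siminelakis. Multi-resolution hashing for fast pairwise summations. FOCS 2019.
- [CSW+23] Y. Cherapanamjeri, S. Silwal, D. Woodruff, F. Zhang, Q. Zhang, S. Zhou. Robust algorithms on adaptive inputs from bounded adversaries. arXiv:2304.07413.
- [DV04] J. Dunagan, S. Vempala. Optimal outlier removal in high-dimensional spaces. JCSS, 2004.
- [JLLS24] A. Jambulapati, J. Lee, Y. Liu, A. Sidford. Sparsifying generalized linear models. STOC 2024.
- [KOR00] E. Kushilevitz, R. Ostrovsky, Y. Rabani. Efficient search for approximate nearest neighbor in high dimensional spaces. SIAM J. Comput., 2000.
- [LPT+25] Y. Liu, R. Peng, C. Tang, A. Weng, J. Yang. Adaptive matrix sparsification and applications to empirical risk minimization. arXiv:2512.02003.
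- [LSX+22] J. Liang, Z. Song, Z. Xu, J. Yin, D. Zhuo. Dynamic maintenance of kernel density estimation data structure: from practice to theory. arXiv:2208.03915.
- [MNSW98] P. Miltersen, N. Nisan, S. Safra, A. Wigderson. On data structures and asymmetric communication complexity. JCSS, 1998.
- [MSSW18] A. Munteanu, C. Schwiegelshohn, C. Sohler, D. Woodruff. On coresets for logistic regression. NeurIPS 2018.
- [OD14] R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.
- [PTW10] R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS 2010.
- [QRS+22] L. Qin, A. Reddy, Z. Song, Z. Xu, D. Zhuo. Adaptive and dynamic multi-resolution hashing for pairwise summations. IEEE BigData 2022.
- [RL09] M. Raginsky, S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. NeurIPS 2009.
- [Rub18] A. Rubinstein. Hardness of approximate nearest neighbor search. STOC 2018.
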